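# White Excitations Can Hide Communities: Minimax Limits of Exact Blind Community Detection on Multiple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind community detection seeks the groups of a planted partition model from filtered noise, with each signal generated on a new, unobserved graph. Roddenberry, Schaub, Wai and Segarra showed that about $(c_1-c_2)^{-2}$ signals suffice for exact recovery, where $c_1$ and $c_2$ are the covariances within and between groups. On $n$ nodes, this is about $n$ times the rate for Gaussian data with the same covariance. We prove that this factor cannot be removed in the worst case over bounded white excitations. Our setting has a fixed number of equal groups and a well-conditioned polynomial filter. If the filter has step size $O(1/n)$, or is an adjacency filter with step size $O(n^{-1/2})$, no estimator improves the bound by more than a polylogarithmic factor. We also determine what further moments are worth. For degree-normalized filters with a constant spectral gap and degree at least $C\log^6 n$, excitations with $q\in[3,4]$ bounded moments have sample complexity $\Theta(n^{q/(2q-4)}\log n)$. The lower bounds rest on the construction of an excitation under which one partition reproduces the entire signal law of a neighboring partition, up to a superpolynomially small error.

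## I. Introduction

In many networked systems the links are hidden and change between measurements, while the division of the nodes into communities persists. One then hopes to recover the communities from node signals without estimating any single graph.

Roddenberry, Schaub, Wai and Segarra [1] model each signal as white noise passed through a filter on a fresh draw of a planted partition model (PPM). They assume that the signals are bounded, but leave the law of the noise otherwise unspecified. Their spectral algorithm recovers the partition from $(c_1-c_2)^{-2}$ signals, up to logarithms. Even with a constant spectral gap, this means about $n^2$ signals.

There are two reasons to expect much better. Gaussian vectors with such a covariance can be clustered from $O(n\log n)$ samples [5]. Moreover, the covariance is only part of the available information. For the filter $I+\beta A$, the fourth cumulant of $(y_i,y_i,y_j,y_j)$ involves the variance of $A_{ij}$, which generally depends on whether $i$ and $j$ share a group.

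In this paper, *we show that an unknown white excitation can cancel both advantages*. A small change in its law removes the evidence about two nodes' labels from all statistics at once. Rare, large inputs then restore whiteness while revealing very little.

### A. Related literature

The model with one graph per signal is due to [2], and [1] gave the exact recovery guarantee studied here. Blind recovery on a single graph is treated in [3], [4]. For a different dynamics on a single graph, Chevallier and Ost [7] leave a gap between $n\log n$ and $n^2$ observations for exact recovery.

The closest matching bounds are those of Bunea et al. [5] for sub-Gaussian vectors with block covariance, and of Berthet et al. [6] for the Ising blockmodel. In our notation, the rate in [5] is $\log n/(n(c_1-c_2)^2)$. Their hard instances are Gaussian or Ising laws, so they give no lower bound for signals generated by random graph filters. We know of no published minimax lower bound for the model of [1].

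Several of our ingredients are borrowed. Rare atoms give the lower bound for heavy-tailed mean estimation in [8, Theorem 3.1], and the median of means attains it [9]. Our exponent $q/(q-2)$ comes from that problem. Hermite moment matching [10], polynomial corrections of Gaussian densities [11], Fock-space norms [12] and nodewise refinement of a rough partition [13] are also established tools. The new step is to match laws *after* a random graph filter, using an input that is independent of the graph.

### B. Contributions and outline

Under the conditions on the filter in Assumption 1, we make three contributions. First, we construct excitations that make two partitions indistinguishable (Theorem 1). Second, we derive lower bounds for every estimator under exactly white, bounded excitations (Theorem 2). Third, we give an efficient algorithm (Theorem 3) that matches these bounds in the regimes described in the abstract. Together, the results also determine how much coloring of the excitation can be tolerated.

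Sections II and III set up the problem, and Section IV states the results. Sections V–VII contain the proofs. Section VIII discusses the cases that remain open.

## II. Preliminaries: Graph Filters and Planted Partitions

**General notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The total variation norm of a signed measure is $\|\cdot\|_1$. All statements are for sufficiently large $n$, and $c,C>0$ are constants that may change between occurrences. A quantity is *negligible*, written $\mathrm{negl}$, if it is $n^{-\omega(1)}$ uniformly in the other variables.

**Planted partition model.** Fix $k\ge2$. A labeling $g$ divides the $n$ nodes into $k$ equal groups and has indicator matrix $G\in\{0,1\}^{n\times k}$. Distinct nodes are joined independently, with probability $a/n$ within groups and $b/n$ between groups, where $0<b<a<n$.

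**Graph filters.** The shift $S$ is the adjacency matrix $A$ or the Laplacian $L=\operatorname{diag}(A\mathbf 1)-A$. The filter is $H=H_A=h(\beta S)$, where $h$ is a fixed polynomial and the step size $\beta>0$ may depend on $n$. By symmetry [1, Proposition 2], there are scalars $c_1,c_2,c_3$ with
$$C_y:=\mathbb E H^2=(c_3-c_1)I+(c_1-c_2)GG^\top+c_2\mathbf 1\mathbf 1^\top. \tag{1}$$

**Probabilistic tools.** For finite measures, let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $\mathrm{Hel}$ does not increase under Markov kernels. Its square is at most $\|P-Q\|_1$ and is subadditive over sums of measures. For probability measures, its square is also subadditive over products and is bounded by the Kullback–Leibler and $\chi^2$ divergences. The two error probabilities of any test based on $m$ independent samples sum to at least [17]
$$\tfrac12\big(1-\tfrac12\mathrm{Hel}^2(P,Q)\big)^{2m}. \tag{2}$$

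The matrix Bernstein inequality [14] concerns independent, centered, symmetric $n\times n$ matrices with $\|X_j\|_2\le K$ and $\|\sum_j\mathbb EX_j^2\|_2\le v$. It states that
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|_2\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2v+2Ku/3}\Big). \tag{3}$$

## III. Problem Statement and Algorithm

### A. System model and problem statement

We observe
$$y^{(\ell)}=h(\beta S^{(\ell)})\,w^{(\ell)},\qquad \ell=1,\dots,m.$$
The graphs are independent draws of the PPM with labeling $g$. The excitations are i.i.d. with law $\mu$ and independent of the graphs. Let $P_{g,\mu}$ be the law of one signal, extended linearly to finite signed measures $\mu$.

Fix $q\in[2,4]$. The class $\mathcal W_q(\kappa)$ consists of the centered laws such that
$$\|\mathbb Eww^\top-I\|_2\le\kappa,\qquad \|w\|_2^2\le4n\ \text{ a.s.},\qquad \sup_{\|v\|_2=1}\mathbb E|v^\top w|^q\le200.$$
Any larger constants could replace 4 and 200. We write $\mathcal W_q=\mathcal W_q(0)$. The moment condition is vacuous for $\mathcal W_2$, which is thus the class of bounded white excitations.

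**Problem 1 (Partition recovery).** Given $k,a,b$, the filter and the signals, recover the partition with small error probability, for every $g$ and every $\mu\in\mathcal W_q$.

Let $m_q^\star$ be the least $m$ for which some estimator, efficient or not, has error probability at most $1/n$.

### B. Recovery algorithm

> **Algorithm 1.**
>
> 1. Compute the top $k$ eigenvectors of the sample covariance of the first half of the signals.
> 2. Cluster their rows by a constant-factor approximation to $k$-means, obtaining groups $\widehat V_1,\dots,\widehat V_k$.
> 3. Split the second half into $\lceil24\log n\rceil$ equal blocks. For each node $i$ and group $j$, take the median of the block averages of
> $$X_{ij}=\frac{\sqrt n\,y_i}{|\widehat V_j\setminus\{i\}|}\sum_{l\in\widehat V_j\setminus\{i\}}y_l.$$
> 4. Assign each node to the group with the largest median.

The first two steps are the spectral method of [1].

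## IV. Main Results

Set
$$d=a+\log n,\qquad \eta=\beta\sqrt d,\qquad \varepsilon=\log^{-3}n,\qquad \delta=\sqrt n\,(c_1-c_2).$$
Here $\eta$ measures the fluctuation of the filter, and $\delta$ measures the effect of one label on the covariance.

**Assumption 1.**

1. $\beta d=O(1)$ and $\eta\le\varepsilon$.
2. $\|(\mathbb EH)^{-1}\|_2=O(1)$.
3. $c_2\ge0$ and $c_1-c_2\ge n^{-O(1)}$.

This assumption is in force throughout. Define
$$\rho=\begin{cases}\varepsilon\min\{\sqrt n,\,1/\beta\},&S=A,\\ \varepsilon\min\{\sqrt n,\,1/\eta\},&S=L.\end{cases}$$
In both cases $1\le\rho\le\varepsilon\min\{\sqrt n,1/\beta\}$.

**Theorem 1 (Imitation).** *Let $g'$ be obtained from $g$ by exchanging two nodes from different groups. Let $\gamma=\mathcal N(x,\Gamma)$, where $\|x\|_2\le\rho$ and $\frac12I\preceq\Gamma\preceq\frac32I$. Under Assumption 1, there is a probability measure $\gamma'\le2\gamma$ such that*
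$$\|P_{g,\gamma}-P_{g',\gamma'}\|_1=\mathrm{negl}.$$

In the next two theorems, $\delta^{-q/(q-2)}$ is read as $\infty$ when $q=2$.

**Theorem 2 (Lower bound).** *Under Assumption 1, any estimator that solves Problem 1 with error probability at most $p_{\rm err}\le1/5$ requires*
$$m\ge c\,\min\left\{\max\Big\{\frac{\rho^{4-q}}{\delta^2},\ \frac n\delta\Big\},\ \delta^{-q/(q-2)}\right\}\log\frac1{p_{\rm err}}.$$

**Theorem 3 (Upper bound).** *Let $M_q=\min\{n^{2-q/2}\delta^{-2},\ \delta^{-q/(q-2)}\}$. Under Assumption 1, Algorithm 1 with $m=\lceil CM_q\log n\rceil$ has error probability at most $1/n$, for every $g$ and every $\mu\in\mathcal W_q(c\delta)$.*

The two bounds agree up to logarithms whenever
$$S=A\ \text{ and }\ \beta=O(n^{-1/2}),\qquad\text{or}\qquad S=L\ \text{ and }\ \eta=O(n^{-1/2}), \tag{4}$$
because then $\rho\ge c\varepsilon\sqrt n$. Substitution gives the first two corollaries.

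**Corollary 1 (The bound of [1] is optimal).** *Under Assumption 1 and (4),*
$$\frac{c}{(c_1-c_2)^2\log^5n}\le m_2^\star\le\frac{C\log n}{(c_1-c_2)^2}.$$

If $\beta=O(1/n)$, then (4) and the first part of Assumption 1 hold for all $a,b$. The filter is also bounded on every graph, so $\|y\|_2^2=O(n)$ almost surely. Finally, $c_3>c_1$ because $C_y\succeq(\mathbb EH)^2\succ0$. Our hard instances then satisfy every hypothesis of [1, Theorem 2].

**Corollary 2 (The value of moments).** *Suppose that Assumption 1 holds and $c_1-c_2=\Theta(1/n)$, so that $C_y$ has a constant spectral gap.*

1. *If $3\le q\le4$, then $m_q^\star=\Theta(n^{q/(2q-4)}\log n)$.*
2. *If $2\le q<3$, then $m_q^\star=\Omega(n^{3/2}\log n)$. If (4) also holds, then $m_q^\star$ equals $n^{3-q/2}$ up to polylogarithmic factors.*

Under (4), the exponent therefore falls from $2$ to $3/2$ to $1$ as the number of moments rises from two to three to four.

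The experiments in [1] show that some colored excitations still permit recovery. We determine the tolerance in the worst case.

**Corollary 3 (Tolerance to color).** *Under Assumption 1, polynomially many signals suffice for exact recovery uniformly over $\mathcal W_q(c\delta)$. Over $\mathcal W_q(C\delta)$, every estimator using polynomially many signals has worst-case error probability at least $1/2-o(1)$.*

### A. Examples

**Example 1.** Let $H=I+A/n$ and $a-b\ge n^{-O(1)}$. Direct computation gives $c_1-c_2=\Theta((a-b)/n^2)$, and both Assumption 1 and (4) hold. Corollary 1 thus applies at every density, including bounded degree.

**Example 2.** Fix $b/a\in(0,1)$, let $a\ge C\log^6n$, and put $\bar d=(a+(k-1)b)/k$. Consider either $H=h(A/a)$, where $h$ is nonconstant with positive coefficients, or the diffusion $H=(I-L/(2\bar d))^T$ with fixed $T\ge1$.

Lemma 1 below gives $\mathbb EH=h(\beta\mathbb ES)+o(1)$ and $C_y=h(\beta\mathbb ES)^2+o(1)$. On the three eigenspaces of (1), the eigenvalues of $\mathbb EA$ are $\bar d,(a-b)/k,0$, up to $a/n$. Those of $\mathbb EL$ are $0,b,\bar d$. Hence Assumption 1 holds with $c_1-c_2=\Theta(1/n)$. Condition (4) holds for the first filter when $a=\Omega(\sqrt n)$, and for the second when $a=\Theta(n)$.

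## V. Proof of Theorem 1

We move the edge probabilities continuously from those of $g$ to those of $g'$, and adjust the excitation so that the signal law stays almost fixed. The adjustment initially depends on the graph. A contraction argument removes this dependence.

### A. Interpolating between the partitions

Index the pairs of nodes by $e$, and write $S=\sum_eA_eB_e$, where $B_e$ is the shift of the graph with the single edge $e$. Let $p_e=p_e(t)$ interpolate linearly between the edge probabilities of $g$ at $t=0$ and those of $g'$ at $t=1$. Write $\mathbb E_t$ for the corresponding expectation, and put $\bar H=\mathbb E_0H$.

At most $2n$ of the derivatives $\dot p_e$ are nonzero, and each is at most $d/n$ in size. The expected degrees do not depend on $t$, so $\sum_e\dot p_eB_e$ has zero diagonal. Therefore
$$\|\dot p\|_1\le2d,\qquad \|\dot p\|_2\le\frac{2d}{\sqrt n},\qquad \Big\|\sum_e\dot p_eB_e\Big\|_F\le\frac{2d}{\sqrt n}. \tag{5}$$

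Let $A^e$ be $A$ with the pair $e$ toggled. Put $\sigma_e=1-2A_e$ and $\nabla_eZ=Z(A^e)-Z(A)$. For every function $Z$ of the graph,
$$\frac d{dt}\mathbb E_tZ=\sum_e\dot p_e\,\mathbb E_t[\sigma_e\nabla_eZ],\qquad \mathbb E_t[(A_e-p_e)Z]=p_e(1-p_e)\,\mathbb E_t[\sigma_e\nabla_eZ]. \tag{6}$$

Call $A$ *good* if $\|S-\mathbb E_0S\|_2\le\sqrt d\log n$, and *interior* if this holds with half the bound. Toggling one pair of an interior graph leaves it good.

**Lemma 1.** *The following hold uniformly in $t$.*

1. *The probability that $A$ is not interior is negligible.*
2. *We have $\|\bar H\|_2\le C$ and $\mathbb E_t\|H-\bar H\|_2^4\le C(\eta\log n)^4$. On good graphs, $\|H-\bar H\|_2\le C\eta\log n$.*
3. *Let $\Lambda_0=\beta+\beta^2\sqrt n$ if $S=A$, and $\Lambda_0=\beta\sqrt n$ if $S=L$. For good $A$, for $Z\in\{H,H\Gamma H\}$, and for all real coefficients $\theta_e$,*
$$\|\nabla_eZ\|_F\le C\beta,\qquad \Big\|\sum_e\theta_e\nabla_eZ\Big\|_F\le C\Lambda_0\|\theta\|_2,$$
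$$\Big\|\sum_e\dot p_e\sigma_e\nabla_eZ\Big\|_F\le C(n^{-1/2}+\beta).$$

*Proof.* Apply (3) to $\sum_e(A_e-p_e)B_e$ with $K=2$, $v=4d$ and $u=\frac14\sqrt d\log n$. The resulting probability is at most $2n\exp(-c\log^{3/2}n)$. Since $\|\mathbb E_tS-\mathbb E_0S\|_2\le3\sqrt d$ by (5), the first claim follows.

On good graphs, $\|\beta S\|_2\le C$, and hence $\|H-h(\beta\mathbb E_0S)\|_2\le C\eta\log n$. On every graph, this difference is at most $\beta n^{O(1)}$. These bounds and the first claim give the second.

For the third claim, substitute $S+\sigma_eB_e$ for $S$ and expand:
$$\nabla_eZ=\sigma_e\beta\sum_jU_jB_eV_j+\sum_jU'_jX_{e,j}V'_j.$$
There are boundedly many terms, and the outer factors have bounded operator norm and do not depend on $e$. In a term with at least two occurrences of $\beta B_e$, the matrix $X_{e,j}$ is the signed product from the first occurrence to the last. It is supported on the $2\times2$ block of $e$ and has norm at most $C\beta^2$.

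For any matrices $X_e$ supported on these blocks, Cauchy–Schwarz on each diagonal entry gives
$$\Big\|\sum_e\theta_eX_e\Big\|_F\le C\sqrt n\,\|\theta\|_2\max_e\|X_e\|_F.$$
When $S=A$, we also have $\|\sum_e\theta_eB_e\|_F=\sqrt2\|\theta\|_2$. The first two bounds follow. By (5), the last sum has norm at most $C(\beta d/\sqrt n+\beta^2d)$, and $\beta d=O(1)$. ∎

### B. Perturbations of Gaussian densities

For a power series $F(\xi)=\sum_l\langle T_l,\xi^{\otimes l}\rangle$ with symmetric tensors $T_l$, define
$$\|F\|_{(R)}^2=\sum_l l!\,R^l\,\|T_l\|_F^2.$$
Nonsymmetric tensors representing $F$ give an upper bound on this norm. The substitution $\xi\mapsto J\xi$ acts on $T_l$ by $(J^\top)^{\otimes l}$.

Let $\varphi$ be a Gaussian density with covariance at least $I/R$. For a polynomial $F$, put $F[\varphi]=F(-\partial)\varphi$, where $\partial$ is the gradient. Integration by parts shows that the Laplace transform of $F[\varphi]$ is $F$ times that of $\varphi$. Moreover,
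$$\big\|F[\varphi]/\varphi\big\|_{L^s(\varphi)}\le\|F\|_{((s-1)R)},\qquad s\ge2. \tag{7}$$
For $s=2$, this is the orthogonality of Hermite polynomials after an affine change of variables. The general case follows from Nelson's inequality, $\|\sum_lf_l\|_{L^s}^2\le\sum_l(s-1)^l\|f_l\|_{L^2}^2$, for Hermite components $f_l$ of degree $l$ [12, Chapter 5]. By continuity, $F[\varphi]$ and its Laplace transform identity extend to all $F$ with $\|F\|_{(R)}<\infty$.

Set $D=\lceil\log^{5/4}n\rceil$, so that $D^2\varepsilon\to0$ and $e^{-cD}$ is negligible. Abbreviate $\|F\|=\|F\|_{(D)}$, and let $\mathcal P$ be the space of polynomials of degree at most $D$.

For good $A$, let $\varphi_A$ be the density of $\mathcal N(H_Ax,H_A\Gamma H_A)$. By Lemma 1 and Assumption 1, its covariance is at least $I/R_0$ for a constant $R_0$. For interior $A$, toggling $e$ multiplies its Laplace transform by $\exp Q_e$, where
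$$Q_e(\xi)=\xi^\top(\nabla_eH)x+\tfrac12\xi^\top\nabla_e(H\Gamma H)\,\xi.$$
Uniqueness of Laplace transforms gives
$$u[\varphi_{A^e}]=(u\exp Q_e)[\varphi_A],\qquad u\in\mathcal P. \tag{8}$$
Lemma 2 below shows that the right side is defined.

Let $z_e=((\nabla_eH)x,\nabla_e(H\Gamma H))$, with the Euclidean norm. Put $\alpha=C\beta\rho$ and $\Lambda=C\Lambda_0\rho$. Lemma 1 gives
$$\|z_e\|_2\le\alpha,\qquad \Big\|\sum_e\theta_ez_e\Big\|_2\le\Lambda\|\theta\|_2,\qquad \Big\|\sum_e\dot p_e\sigma_ez_e\Big\|_2\le C\varepsilon. \tag{9}$$
The choice of $\rho$ ensures that
$$\alpha\le C\varepsilon,\qquad \sqrt{d/n}\,\Lambda\le C\varepsilon,\qquad \|\dot p\|_2\,\alpha\Lambda\le C\varepsilon^2. \tag{10}$$
Indeed, the third quantity is at most $C\eta\rho$ times the second. For $S=L$, the second is $C\eta\rho\le C\varepsilon$. For $S=A$, it is at most $C\eta\varepsilon$, and $\eta^2\rho\le C\beta\rho\le C\varepsilon$.

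**Lemma 2.** *Let $A$ be interior, let $u_e\in\mathcal P$, and put $U^2=\sum_e\|u_e\|^2$. Then*
$$\Big\|\sum_eu_e(\exp Q_e-1)\Big\|\le CD^2\Lambda U,\qquad \Big\|\sum_eu_e(\exp Q_e-1-Q_e)\Big\|\le CD^4\alpha\Lambda U.$$

*Proof.* The Appendix shows that the first two bounds of (9) imply
$$\frac1{j!}\Big\|\sum_eu_eQ_e^j\Big\|\le(17D^2)^j\alpha^{j-1}\Lambda U,\qquad j\ge1. \tag{11}$$
Since $D^2\alpha\to0$, we may sum over $j\ge1$ or over $j\ge2$. ∎

### C. Removing the dependence on the graph

A *field* $F$ assigns a power series $F_A$ of finite norm to each graph. Define
$$N_t(F)^2=\mathbb E_t\|F_A\|^2,\qquad \mathcal K_tF=\mathbb E_t\big[F_A[\varphi_A]\big],$$
with the convention that $F_A[\varphi_A]=0$ when $A$ is not good. By (7), $\|\mathcal K_tF\|_1\le N_t(F)$.

Let $J_A=\bar H^{-1}H_A$ for good $A$, and $J_A=I$ otherwise. Polynomial perturbations of the excitation produce the fields
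$$(\mathcal J\Psi)_A(\xi)=\Psi(J_A\xi),\qquad \Psi\in\mathcal P.$$
By Lemma 1,
$$\|(\mathcal J\Psi)_A-\Psi\|\le\big((1+C\eta\log n)^D-1\big)\|\Psi\|=o(1)\|\Psi\|. \tag{12}$$
The next lemma says that these special fields can reproduce the effect of any field.

**Lemma 3.** *There are linear maps $\mathcal E_t$ from fields to $\mathcal P$, continuous in $t$, such that*
$$\|\mathcal E_tF\|\le2N_t(F),\qquad \|\mathcal K_tF-\mathcal K_t\mathcal J\mathcal E_tF\|_1\le\mathrm{negl}\cdot N_t(F).$$

*Proof.* Let $\Pi$ be truncation to degree $D$. By (7),
$$\|\mathcal K_t(F-\Pi F)\|_1\le(R_0/D)^{D/2}N_t(F). \tag{13}$$
This factor is negligible, so we first consider fields with values in $\mathcal P$.

Put $\bar F=\mathbb E_tF$. Revealing the pairs in a fixed order gives the martingale decomposition
$$F-\bar F=\sum_e(A_e-p_e)u_e,\qquad \sum_ep_e(1-p_e)\,\mathbb E_t\|u_e\|^2\le N_t(F)^2,$$
where $u_e\in\mathcal P$ depends only on the pairs before $e$. Define
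$$\mathcal TF=\mathbf 1_{\{A\text{ interior}\}}\sum_ep_e(1-p_e)\,\sigma_e\,u_e\,(\exp Q_e-1).$$

Apply the second identity in (6) to $Z=u_e[\varphi_A]$, and use (8). This shows that $\mathcal K_t(F-\bar F)$ equals $\mathcal K_t\mathcal TF$ plus a contribution from non-interior graphs. By Cauchy–Schwarz, that contribution has norm at most
$$2\sum_ep_e(1-p_e)\,\mathbb E_t\big[\|u_e\|\mathbf 1_{\{A\text{ not interior}\}}\big]\le2n\,N_t(F)\,\mathbb P_t(A\text{ not interior})^{1/2},$$
which is $\mathrm{negl}\cdot N_t(F)$.

Since $p_e\le d/n$, Lemma 2 and (10) give
$$N_t(\mathcal TF)\le CD^2\Lambda\sqrt{d/n}\;N_t(F)=o(1)N_t(F).$$
Together with (12), this shows that the linear map
$$\mathcal U_tF=\Pi\mathcal TF+\bar F-\mathcal J\bar F$$
has norm at most $1/2$ with respect to $N_t$. Using (13) once more, we obtain
$$\|\mathcal K_tF-\mathcal K_t\mathcal J\bar F-\mathcal K_t\mathcal U_tF\|_1\le\mathrm{negl}\cdot N_t(F).$$

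Apply this estimate to $F,\mathcal U_tF,\mathcal U_t^2F,\dots$ and sum. Both claimed bounds then hold, for arbitrary fields, with
$$\mathcal E_tF=\mathbb E_t\big[(\mathrm{id}-\mathcal U_t)^{-1}\Pi F\big].$$
Continuity follows because $\mathcal U_t$ acts on a fixed finite-dimensional space and is polynomial in $t$. ∎

**Lemma 4.** *There is a linear map $\mathcal B$ from $\mathcal P$ to fields such that, uniformly in $t$,*
$$N_t(\mathcal B\Psi)\le o(1)\|\Psi\|,\qquad \Big\|\frac d{dt}\mathcal K_t\mathcal J\Psi-\mathcal K_t\mathcal B\Psi\Big\|_1\le\mathrm{negl}\cdot\|\Psi\|.$$

*Proof.* Write $\Psi_A=\Psi(J_A\,\cdot)$, and define
$$(\mathcal B\Psi)_A=\mathbf 1_{\{A\text{ interior}\}}\sum_e\dot p_e\sigma_e\big(\Psi_{A^e}\exp Q_e-\Psi_A\big).$$
The second claim follows from (6) and (8), since non-interior graphs contribute at most $C\|\dot p\|_1\|\Psi\|$ times their probability.

For the first claim, fix an interior graph and split the expression in parentheses as
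$$\nabla_e\Psi_A+(\nabla_e\Psi_A)(\exp Q_e-1)+\Psi_AQ_e+\Psi_A(\exp Q_e-1-Q_e).$$
We bound the four resulting sums in turn.

1. For $l\le D$, expand $(J_A+\nabla_eJ)^{\otimes l}-J_A^{\otimes l}$, noting that $(\|J_A\|_2+\|\nabla_eJ\|_2)^D\le C$. By Lemma 1, the terms linear in $\nabla_eJ$ contribute at most
$$CD\Big\|\sum_e\dot p_e\sigma_e\nabla_eJ\Big\|_2\|\Psi\|\le CD\varepsilon\|\Psi\|.$$
The other terms contribute at most $CD^2\beta^2\|\dot p\|_1\|\Psi\|\le CD^2\varepsilon^2\|\Psi\|$.

2. The same expansion gives $\|\nabla_e\Psi_A\|\le CD\beta\|\Psi\|$. Since $\beta\le\alpha$, Lemma 2 and (10) bound the second sum by $CD^3\varepsilon^2\|\Psi\|$.

3. Apply (11) with $j=1$ to the single polynomial $\sum_e\dot p_e\sigma_eQ_e$. The last bound of (9) shows that the third sum has norm at most $CD^2\varepsilon\|\Psi\|$.

4. Lemma 2 and (10) bound the fourth sum by $CD^4\varepsilon^2\|\Psi\|$.

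All four bounds are $o(1)\|\Psi\|$. ∎

### D. Establishing Theorem 1

Solve the linear differential equation
$$\dot\Psi_t=-\mathcal E_t\mathcal B\Psi_t,\qquad \Psi_0=1,$$
in $\mathcal P$. Its coefficient has norm $o(1)$, so $\sup_t\|\Psi_t-1\|=o(1)$.

Put $\nu_t=\mathcal K_t\mathcal J\Psi_t$. By Lemma 4, up to a negligible error,
$$\dot\nu_t=\mathcal K_t\mathcal B\Psi_t-\mathcal K_t\mathcal J\mathcal E_t\mathcal B\Psi_t.$$
The right side is negligible by Lemma 3. Hence $\nu_1$ is negligibly far from $\nu_0$, which is negligibly far from $P_{g,\gamma}$.

Let $\Phi(\xi)=\Psi_1(\bar H^{-1}\xi)$, and write $\Phi[\gamma]=(1+f)\gamma$. For good $A$, the image of this signed measure under $w\mapsto H_Aw$ has Laplace transform $\Phi(H_A\xi)=\Psi_1(J_A\xi)$ times that of $\varphi_A$. Thus $P_{g',(1+f)\gamma}$ equals $\nu_1$, apart from the contribution of graphs that are not good.

Take $s=cD$ with $c$ small. By (7) and the bound on $\bar H^{-1}$,
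$$\|f\|_{L^s(\gamma)}\le\|\Psi_1-1\|\le1/4.$$
The contribution of graphs that are not good is therefore negligible. Since filtering preserves total mass, $(1+f)\gamma$ has mass $1+\mathrm{negl}$. Moreover,
$$\int|f|\,\mathbf 1_{\{|f|>1/2\}}\,d\gamma\le2^{s-1}4^{-s}=\mathrm{negl}.$$
Let $\gamma'$ be the normalization of the positive measure $(1+f\mathbf 1_{\{|f|\le1/2\}})\gamma$. It satisfies $\gamma'\le2\gamma$ and differs negligibly from $(1+f)\gamma$. ∎

## VI. Proof of Theorem 2

The imitation of a white excitation is slightly colored. We give two ways of restoring whiteness, one for each term of the maximum in Theorem 2.

### A. Second moments and a reduction

On symmetric matrices, define $\mathcal M_t(X)=\mathbb E_t[HXH]$. By Lemma 1,
$$\|\mathcal M_0(X)-\bar HX\bar H\|_*\le C\eta^2\log^2n\,\|X\|_*,\qquad \|\mathcal M_1(X)-\bar HX\bar H\|_*\le o(1)\|X\|_*. \tag{14}$$
The first bound uses $\mathbb E_0(H-\bar H)=0$. Both maps therefore have bounded inverses in nuclear norm, and $\mathcal R:=\mathcal M_1^{-1}\mathcal M_0=\mathrm{id}+o(1)$.

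Suppose that the exchanged nodes are $i\in V_1$ and $i'\in V_2$, where $V_1,V_2$ are groups of $g$. Put $v=\mathbf 1_{\{i\}}-\mathbf 1_{\{i'\}}$ and $z=\mathbf 1_{V_1\setminus\{i\}}-\mathbf 1_{V_2\setminus\{i'\}}$. By (1),
$$W:=\mathcal M_1(I)-\mathcal M_0(I)=-(c_1-c_2)(vz^\top+zv^\top),\qquad \|W\|_*\le4\delta. \tag{15}$$
Also, $\delta=O(n^{-1/2})$ because $\|C_y\|_2\le C$.

Write $\mathsf C(\mu)=\int ww^\top d\mu$. Call $\mu$ *admissible* if it is a finite mixture of Gaussians covered by Theorem 1. Imitating each component gives a law $\mu'\le2\mu$ with
$$\|P_{g,\mu}-P_{g',\mu'}\|_1=\mathrm{negl},\qquad \mathsf C(\mu')=\mathcal R\,\mathsf C(\mu)+\mathrm{negl}. \tag{16}$$
For the second identity, note that both signal laws have polynomially bounded fourth moments. By Cauchy–Schwarz, their second moments $\mathcal M_0\mathsf C(\mu)$ and $\mathcal M_1\mathsf C(\mu')$ differ negligibly.

Gaussian tail bounds show that both $\mu$ and $\mu'$ satisfy
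$$\int\|w\|_2^2\,\mathbf 1_{\{\|w\|_2^2>2n\}}=\mathrm{negl}. \tag{17}$$
If the random mean of the mixture obeys $\mathbb E\|x\|_2^q\le1$, their $q$th moments in every unit direction are at most $2(1+3^{1/4}\sqrt{3/2})^4<95$.

**Lemma 5.** *Let $\mu_0,\mu_1$ be positive measures of mass at most $3/2$ that satisfy (17). Suppose that their second moment matrices are $I+\mathrm{negl}$ and their $q$th moments in unit directions are at most 99. If*
$$\mathrm{Hel}^2(P_{g,\mu_0},P_{g',\mu_1})\le\tau,\qquad n^{-O(1)}\le\tau=o(1),$$
*then solving Problem 1 with error probability $p_{\rm err}\le1/5$ requires $m\ge c\tau^{-1}\log(1/p_{\rm err})$.*

*Proof.* Restrict each measure to $\|w\|_2^2\le2n$, and multiply it by $1-\mathrm{negl}$ so that its second moment matrix is at most $I$. If the deficit has spectral decomposition $\sum_j\theta_jv_jv_j^\top$, add mass $\theta_j$ at $v_j$. These changes are negligible, and both second moment matrices are now exactly $I$.

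Next add an atom at zero to bring each total mass to 2. The two added masses are at least $1/3$. They differ by $O(\sqrt\tau)$, since the Hellinger distance controls the difference of total masses. The squared distance between the signal measures thus remains $O(\tau)$.

Finally, halve both measures and multiply $w$ by an independent uniform element of $\{\pm\sqrt2\}$. The resulting laws belong to $\mathcal W_q$. These operations commute with filtering, so they do not increase the distance. An estimator for Problem 1 distinguishes $g$ from $g'$, and (2) gives the claim. ∎

In the following constructions, $C_0$ is a sufficiently large constant. Put $r_*=(C_0\delta)^{-1/(q-2)}$, with $r_*=\infty$ if $q=2$.

### B. Restoring whiteness with an event that is rarely observed

Let $\Delta=\mathcal R(I)-I=-\mathcal M_1^{-1}(W)$, so that $\|\Delta\|_*\le C\delta$. Write $X_+$ and $X_-$ for the positive and negative parts of a symmetric matrix. The continuous map
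$$Y\mapsto(\Delta+Y-\mathcal RY)_+$$
preserves the compact convex set $\{Y\succeq0:\operatorname{tr}Y\le2\|\Delta\|_*\}$. By Brouwer's theorem it has a fixed point $Y_0$. Put $Y_1=(\Delta+Y_0-\mathcal RY_0)_-$. Then $Y_1=\mathcal RY_0-\Delta$, and hence
$$\mathcal R(I-Y_0)=I-Y_1,\qquad Y_0,Y_1\succeq0,\qquad \operatorname{tr}Y_0,\ \operatorname{tr}Y_1\le C_0\delta.$$

Start with $\mathcal N(0,I-Y_0)$ and its imitation. By (16), their second moments fall short of $I$ by $Y_0$ and $Y_1$, up to negligible errors.

Let $r=\min\{\sqrt n,r_*\}$. For each eigenvalue $\theta$ and corresponding unit eigenvector $v$ of $Y_0$, add mass $\theta/r^2$ at $rv$ to the first measure. Do the same with $Y_1$ for the second. In each case the added mass is at most $C_0\delta/r^2$, and the added $q$th moment is at most $C_0\delta r^{q-2}\le1$.

Lemma 5 applies with $\tau=C\delta/r^2$ and gives
$$m\ge c\min\{n/\delta,\ \delta^{-q/(q-2)}\}\log(1/p_{\rm err}). \tag{18}$$

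### C. Restoring whiteness through the frequency of large inputs

In the second construction, large inputs occur under both partitions, and essentially only their frequencies differ. This uses Theorem 1 with $x\ne0$.

Write $\mathcal R^{-1}(I)=I+\mathcal M_0^{-1}(W)=I+\Delta_0+\Delta_1$, where
$$\Delta_0=\bar H^{-1}W\bar H^{-1}=\theta_1v_1v_1^\top+\theta_2v_2v_2^\top$$
and $v_1,v_2$ are orthonormal. By (14), (15) and $\eta^2\le C\beta\le C\varepsilon/\rho$,
$$|\theta_j|\le C_0\delta/4,\qquad \|\Delta_1\|_*\le C\delta\eta^2\log^2n\le C\delta/\rho.$$

Let $r=\min\{\rho,r_*\}$ and $\omega=r^{-q}/4$, so that $|\theta_j|/r^2\le\omega$. Define random vectors with values in $\{0,rv_1,rv_2\}$ by
$$\mathbb P(x=rv_j)=\omega,\qquad \mathbb P(\tilde x=rv_j)=\omega+\theta_j/r^2,\qquad j=1,2.$$
Both have $q$th norm moment at most 1. Put $\Gamma=I-\omega r^2(v_1v_1^\top+v_2v_2^\top)$, and define the admissible laws
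$$\mu_0=\mathbb E\,\mathcal N(x,\Gamma),\qquad \tilde\mu=\mathbb E\,\mathcal N(\tilde x,\Gamma+\Delta_1).$$
Their second moment matrices are $I$ and $\mathcal R^{-1}(I)$.

Use the $\chi^2$ divergence for the means and the Kullback–Leibler divergence for the independent Gaussian parts. Since $1\le r\le\rho$ and $q\ge2$,
$$\mathrm{Hel}^2(\mu_0,\tilde\mu)\le\frac{C\delta^2}{r^4\omega}+C\|\Delta_1\|_F^2\le C\delta^2r^{q-4}.$$

Let $\mu_1$ be the imitation of $\tilde\mu$. By (16), $\mathsf C(\mu_1)=I+\mathrm{negl}$ and
$$\mathrm{Hel}(P_{g,\mu_0},P_{g',\mu_1})\le\mathrm{Hel}(\mu_0,\tilde\mu)+\mathrm{negl}.$$
Lemma 5 now gives
$$m\ge c\min\{\rho^{4-q}/\delta^2,\ \delta^{-q/(q-2)}\}\log(1/p_{\rm err}). \tag{19}$$
Together, (18) and (19) prove Theorem 2. ∎

*Proof of Corollary 3.* The positive statement follows from Theorem 3. For the negative statement, take $\mathcal N(0,I)$ and its imitation, whose second moment matrix is $I+\Delta+\mathrm{negl}$. Condition both on $\|w\|_2^2\le2n$ and multiply by an independent random sign. The resulting laws lie in $\mathcal W_q(C\delta)$, and their signal laws under $g$ and $g'$ are negligibly far apart. The same is then true of their $m$-fold products for every polynomially bounded $m$. ∎

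## VII. Proof of Theorem 3

Let $\mu\in\mathcal W_q(\kappa)$ with $\kappa=c\delta$. By Lemma 1, $\|\mathbb Eyy^\top-C_y\|_2\le C\kappa$.

**The initial partition.** Since $m$ is polynomial in $n$, all the graphs are good except with negligible probability. The matrices $yy^\top\mathbf 1_{\{A\text{ good}\}}$ have norm at most $Cn$, and their second moments also have norm at most $Cn$. Their mean differs negligibly from $\mathbb Eyy^\top$.

Fix a small constant $c'$. Since $m\ge C\delta^{-2}\log n$, inequality (3) shows that the sample covariance is within $c'\sqrt n\,\delta$ of $C_y$ with probability at least $1-n^{-2}$.

The gap below the $k$th eigenvalue of $C_y$ is $\sqrt n\,\delta/k$. By the Davis–Kahan theorem, the empirical and population eigenvector matrices differ by at most $Cc'$ in Frobenius norm, after rotation. The population matrix has $k$ distinct rows at mutual distance $\sqrt{2k/n}$.

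By [15, Lemma 5.3], approximate $k$-means mislabels at most a constant times the squared Frobenius error divided by the squared row distance, provided this number is below $n/k$. For small $c'$, at most $n/(100k)$ nodes are therefore mislabeled, after renaming the groups. We condition on this outcome.

**The refinement.** We can write $X_{ij}=y_i\,v^\top y$ with $\|v\|_2\le\sqrt{2k}$. By (1),
$$\mathbb EX_{ij}=\sqrt n\,c_2+\delta\pi_{ij}+O(\kappa),$$
where $\pi_{ij}$ is the fraction of $\widehat V_j\setminus\{i\}$ that lies in the true group of $i$. This fraction is at least $0.9$ for the correct $j$ and at most $0.1$ otherwise. For small $c$, it suffices to estimate every mean within $\delta/4$.

Condition on $H$, and use the moment assumption together with $|X_{ij}|\le Cn\|H\|_2^2$. Since $\mathbb E\|H\|_2^4\le C$, we obtain
$$\mathbb E|X_{ij}|^{q/2}\le C,\qquad \mathbb EX_{ij}^2\le Cn^{2-q/2}.$$
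The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum_lZ_l|^s\le2\sum_l\mathbb E|Z_l|^s$ for independent centered variables and $1\le s\le2$. Apply it with $s=2$ and $s=q/2$. An average over $m_0$ signals then errs by more than $\delta/4$ with probability at most
$$C\min\big\{n^{2-q/2}m_0^{-1}\delta^{-2},\ m_0^{1-q/2}\delta^{-q/2}\big\}.$$
This is at most $1/4$ when $m_0\ge CM_q$. By Hoeffding's inequality, each median fails with probability at most $n^{-3}$. A union bound over the $nk$ medians completes the proof. ∎

## VIII. Discussion

Under Assumption 1 and (4), the partition recovery bound of [1] is minimax optimal over bounded white excitations, up to logarithms. A polynomial improvement in this regime therefore requires further assumptions on the excitation. Our hard excitations have dependent coordinates and are chosen with knowledge of the partition, so they are consistent with the faster recovery that [1] observes for independent inputs.

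Some cases remain open. For degree-normalized filters that violate (4), and for $q<3$, our bounds do not match. At polylogarithmic degree and $q=2$, they leave the exponent between $3/2$ and $2$. Assumption 1 also excludes ill-conditioned mean filters, such as that of $H=A$, and degree-normalized filters at degree $\Theta(\log n)$, which are used in the experiments of [1]. Finally, we have taken the number of communities to be known.

## Appendix: Proof of (11)

Expand $Q_e^j$ into $2^j$ products by choosing the linear or the quadratic part of each factor. Fix one such choice, of total degree $l\le2j$. The product is represented by a tensor $T_e\otimes T'_e$, where $T_e$ comes from the first factor and $\|T'_e\|_F\le\alpha^{j-1}$.

Let $U_{e,i}$ be the symmetric tensor of the degree-$i$ part of $u_e$. By (9), the map $\theta\mapsto\sum_e\theta_eT_e$ has norm at most $\Lambda$. Tensoring with an identity map preserves this norm, so
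$$\Big\|\sum_eT_e\otimes T'_e\otimes U_{e,i}\Big\|_F^2\le\Lambda^2\alpha^{2j-2}\sum_e\|U_{e,i}\|_F^2.$$
Passing from degree $i\le D$ to degree $i+l$ multiplies the weight in the norm by
$$\Big(\frac{(i+l)!\,D^l}{i!}\Big)^{1/2}\le\big((D+2j)D\big)^j\le(3jD^2)^j.$$
Different values of $i$ give orthogonal terms. Summing over the $2^j$ choices therefore bounds $\|\sum_eu_eQ_e^j\|$ by $(6jD^2)^j\alpha^{j-1}\Lambda U$. Since $j^j/j!\le\exp(j)$ and $6\exp(1)<17$, inequality (11) follows. ∎
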